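\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper,scale={0.72,0.74}]{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ba}{\boldsymbol{a}}

\begin{document}

\title{Noisy declining demand merges rarely exploring, symmetric Q-learners into a cartel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pricing algorithms keep learning because demand keeps changing, yet the theory of algorithmic collusion mostly assumes a fixed market. We study independent Q-learners in a symmetric repeated game whose rewards contain an additive, linearly declining demand level and light-tailed shocks of full support. Neither term changes the players' incentives. We prove that learners with identical or nearly identical parameters come to act as a single agent. For any number of players, finite memory, learning rate, discount factor and initial Q-values, the expected long-run fraction of periods in which their actions differ is at most of the order of the exploration rate, up to logarithmic factors. If the decline is slow, the shocks are small enough for that rate of decline, and exploration is rare enough, the learners spend almost all their time at the most profitable common action. Under summable exploration, identical learners merge permanently with probability one. One market-wide shock suffices in every prisoner's dilemma and in logit oligopolies with generic price grids. With action-specific shocks, the results hold in every finite symmetric game.

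\medskip\noindent
{\it Pricing Algorithms, Collusion, Q-Learning, Non-Stationary Demand, Synchronisation}
\end{abstract}

\section{Introduction}

Simulations have repeatedly shown that Q-learning algorithms can learn supra-competitive prices \citep{calvano,klein}. Proofs are much scarcer, especially when the algorithms have memory and separate Q-tables. The available results then concern special initial conditions, or two players with two actions.

\citet{ms} argue that deployed algorithms will keep their learning and exploration rates constant, because demand does not stand still. Collusion should then be measured by the fraction of time spent at high prices. For the prisoner's dilemma with a memory of one period, they predict when cooperation dominates by comparing the Q-value gaps of competing equilibria. Their model, however, keeps the payoffs fixed. This leaves open what happens when demand does change.

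We answer this question for a declining market. Every player's reward contains the same downward trend, together with random shocks. These terms affect no best response, no equilibrium and no equilibrium Q-value gap. Nevertheless, when exploration is rare they determine the outcome. We prove three results for symmetric games, under the conditions on the shocks given in Section~\ref{sec:model}.
\begin{enumerate}
\item Nearly identical learners with exploration rate $\epsilon$ choose the same action in all but an expected fraction $O(\epsilon\,\mathrm{polylog}(1/\epsilon))$ of the periods in the long run. This holds however slow the decline and however small the shocks.
\item With a slow decline and sufficiently small shocks, that action is almost always the one a cartel would impose on its members.
\item If the learners are identical and their exploration rates are summable, then almost surely they disagree only finitely often.
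\end{enumerate}
The number of players, the number of actions, the memory, the learning rate, the discount factor and the initial Q-values are arbitrary. So is the gain from deviating.

The mechanism has two parts. In a declining market, an action that has not been tried for some time looks better than it is, so the learners return to it without being prompted by random exploration. Learners with similar tables return to it at the same moment. They then receive the same reward, which makes their tables more similar still. In this state they evaluate joint price changes only, and a learner who compares joint price changes is solving the cartel's problem.

The difficulty is to show that learners with unrelated tables reach this state, and recover it quickly after each exploration. In our main case a single scalar shock must bring all players into agreement at all histories of common actions. Moreover, histories that are rarely visited carry outdated Q-values of unbounded size.

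The results are asymptotic, and the admissible exploration rates produced by the proof are extremely small. We make no claim about the exploration rates of $0.1$ to $0.2$ used in the main simulations of \citet{ms}.

\section{Related Literature}

\paragraph{Long-run results in a fixed market.}
Without memory, rare uniform exploration selects defection in the prisoner's dilemma \citep{dolgopolov} and the competitive outcome in Bertrand-style games \citep{xuzhao}. With a memory of one period, \citet{liu} give conditions on the payoffs, discount factor and learning rate under which two finite-precision Q-learners cooperate with positive limiting frequency in the prisoner's dilemma. \citet{askenazi} prove a folk theorem through convergence from suitable initial conditions. \citet{wangwu} obtain global selection of collusion for a different learning rule, based on testing beliefs. We know of no earlier theorem showing that independent $\epsilon$-greedy Q-learners with arbitrary memory, players and actions spend almost all their time at the cartel outcome from arbitrary initial tables.

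\paragraph{Algorithms that move together.}
It is known that algorithms which experiment in step can find the monopoly price. \citet{hansen} identify this effect for upper-confidence-bound algorithms, and \citet{douglas} study it for symmetric deterministic bandit algorithms. \citet{banchio} find a spontaneous coupling of memoryless Q-learners in a continuous-time approximation. Other work builds coordination into the algorithm, through a shared Q-table \citep{bertrand} or a shared random seed \citep{kantq}. Our learners share neither. Agreement of their tables on the path of play is a conclusion.

\paragraph{Fluctuations and optimism.}
The closest precursor for the role of the shocks is \citet{compte}, who observes in simulations that correlated payoff shocks move two players' Q-values together and help them escape from defection. Synchronisation by common noise is a familiar phenomenon in dynamical systems \citep{pikovsky}. Optimistic initial values are known to favour high prices \citep{asker}. A downward trend renews such optimism indefinitely, much like the exploration bonus of \citet{sutton}. Our proof also uses the rotor walk of \citet{priezzhev}.

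\section{Model}
\label{sec:model}

There are $n\ge2$ players with a common action set $\cA$ of size $K\ge2$ and payoffs $u_i:\cA^n\to\mathbb{R}$. The game is symmetric. We use this only through the property
\begin{equation}
\label{eq:sym}
u_i(\ba)=u_j(\ba)\quad\text{whenever } a^i=a^j.
\end{equation}
A profile $(b,\ldots,b)$ is \emph{unanimous}, and its common payoff is $\bar u(b)$. Let $\cU$ be the set of unanimous profiles. The \emph{cartel profiles} $\cU^*\subseteq\cU$ are those that maximise $\bar u$.

The state $s_t\in\cS=(\cA^n)^m$ consists of the last $m\ge0$ action profiles. Each player has a Q-table with $N=K|\cS|$ entries $(s,b)$, and the entries with a given $s$ form a \emph{row}. In period $t$, each player independently explores with probability $\epsilon$, in which case she draws an action uniformly. Otherwise she takes the action with the highest Q-value in row $s_t$. Equal Q-values are ranked in a fixed order. She receives
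\begin{equation}
r^i_t=u_i(\ba_t)-\mu t+\sigma\xi_t(a^i_t)+\zeta^i_t
\end{equation}
and updates the entry she has played, and no other:
\begin{equation}
Q^i_{t+1}(s_t,a^i_t)=(1-\alpha_i)Q^i_t(s_t,a^i_t)+\alpha_i\Big[(1-\delta_i)r^i_t+\delta_i\max_bQ^i_t(s_{t+1},b)\Big].
\end{equation}
Here $\alpha_i\in(0,1)$ and $\delta_i\in[0,1)$, the rate of decline is $\mu>0$, and the size of the shocks is $\sigma>0$. If rewards are log-profits, the trend describes a market that shrinks at a constant percentage rate.

\paragraph{Shocks.}
The vectors $\xi_t\in\mathbb{R}^{\cA}$ are identically distributed, and each is independent of the past and of the current exploration draws. They have mean zero and bounded marginal densities, and $\E e^{\theta\|\xi_t\|}<\infty$ for some $\theta>0$. Unless indicated otherwise, norms are maximum norms. We assume one of the following.
\begin{itemize}
\item[(M)] \emph{Market-wide shocks.} All coordinates of $\xi_t$ equal one random variable, which has a continuous positive density on $\mathbb{R}$. The game is \emph{ordered}: the actions can be listed so that, in every profile, a player with an earlier action earns strictly more than a player with a later one.
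\item[(A)] \emph{Action-specific shocks.} The vector $\xi_t$ has a continuous positive density on $\mathbb{R}^{\cA}$. Nothing further is assumed about the game.
\end{itemize}
Gaussian shocks are allowed in both cases.

\paragraph{Asymmetries.}
The term $\zeta^i_t$ represents private noise or small payoff asymmetries. It may depend in any way on events up to and including period $t$. We fix $\alpha\in(0,1)$ and $\delta\in[0,1)$ and require
\begin{equation}
\label{eq:asym}
|\alpha_i-\alpha|\le\epsilon^4,\qquad|\delta_i-\delta|\le\epsilon^4,\qquad|\zeta^i_t|\le\epsilon^4.
\end{equation}
The learners are \emph{identical} if all three left-hand sides vanish. Identical learners may still have different initial tables.

\paragraph{Detrended process.}
Put $X^i_t=Q^i_t+\mu t$, $\eta_i=\alpha_i(1-\delta_i)$ and $\eta=\alpha(1-\delta)$. The played entry $e=(s_t,a^i_t)$ satisfies
\begin{equation}
\label{eq:X}
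X^i_{t+1}(e)=(1-\alpha_i)X^i_t(e)+\alpha_i\delta_i\max_bX^i_t(s_{t+1},b)+\eta_i\big[u_i(\ba_t)+\sigma\xi_t(a^i_t)+\zeta^i_t\big]+\mu,
\end{equation}
and every other entry rises by $\mu$. Our results therefore also describe a stationary market in which each algorithm adds a bonus $\mu$ to all its Q-values in every period.

\section{Theoretical Analysis}
\label{sec:theory}

Following \citet{ms}, we measure behaviour by occupation times. For a set $\mathcal{V}$ of action profiles and a horizon $T_h\ge1$, let
\begin{equation}
O(T_h,\mathcal{V})=\frac1{T_h}\sum_{t=0}^{T_h-1}\mathbf{1}_{\{\ba_t\in\mathcal{V}\}}.
\end{equation}
Throughout this section we fix the game, $m$, $\alpha$, $\delta$, $\mu$, $\sigma$, the law of the shocks, and arbitrary initial tables and state.

\begin{theorem}[Merger]
\label{thm:merger}
Assume (M) or (A). There are $C<\infty$ and $\epsilon_0>0$ such that, for all $\epsilon\in(0,\epsilon_0]$, all learners satisfying \eqref{eq:asym} and all $T_h$,
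\begin{equation}
\E\,O(T_h,\cU)\ge1-C\Big(\epsilon+\frac1{T_h}\Big)\log^N\frac1\epsilon.
\end{equation}
\end{theorem}

Exploration alone produces disagreement at a rate of order $\epsilon$, so the long-run bound is optimal up to the logarithmic factor. The next theorem identifies the action on which the learners agree.

\begin{theorem}[Cartel Outcome]
\label{thm:cartel}
In the setting of Theorem~\ref{thm:merger}, $C$ and $\epsilon_0$ can be chosen so that also
\begin{equation}
\E\,O(T_h,\cU^*)\ge1-\omega-C\Big(\epsilon+\frac1{T_h}\Big)\log^N\frac1\epsilon,
\qquad
\omega:=C_0\Big(\mu+\sigma+\frac{e^{-c_0/\sigma}}{\mu}\Big).
\end{equation}
The constants $C_0,c_0>0$ depend only on $\bar u$, $K$, $m$, $\alpha$, $\delta$ and the law of $\xi_t$.
\end{theorem}

In particular, $\omega=O(\mu)$ when $\sigma\le\mu$. The number of players and the payoffs from deviating do not enter $\omega$. They affect only how rare exploration has to be.

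\begin{theorem}[Permanent Merger]
\label{thm:permanent}
Assume (M) or (A). Let the learners be identical, and let them explore in period $t$ with a deterministic probability $\epsilon_t$, where $\sum_t\epsilon_t<\infty$. Then, almost surely, $\ba_t\in\cU$ for all large $t$ and
\[
\liminf_{T_h\to\infty}O(T_h,\cU^*)\ge1-\omega.
\]
\end{theorem}

The proofs are in the appendices, and we outline them here. Call the learners aligned if they have just played unanimously and rank the actions in the same way after every unanimous history. While this lasts, the differences between their tables contract at each entry that is played. The trend forces all the relevant entries to be played regularly. The chance that a shock separates the rankings is at most proportional to the differences, and is therefore summable over time. So sufficiently close alignment has a good chance of lasting until somebody explores (Appendix~\ref{app:persist}).

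To reach alignment, we use sequences of bad shocks that make every player cycle through her actions. Suppose that two players go through the actions in different orders. In an ordered game each of them sometimes earns more than the other, and we show that their Q-value gaps then cannot always coincide. A common shock can thus change the ranking of one player relative to the other. Boundedly many such changes align everyone (Appendix~\ref{app:reach}).

This construction is interrupted if play enters a row with very large, outdated Q-values. Appendix~\ref{app:bounds} shows that the number of such encounters depends only polylogarithmically on the size of those values. The expected time spent recovering from each exploration is therefore polylogarithmic in $1/\epsilon$ on average (Appendix~\ref{app:merger}).

The direction of the trend matters, since Theorem~\ref{thm:permanent} fails in a growing market.

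\begin{proposition}[Growth]
Let $\mu<0$, and let the learners be identical and never explore. For every profile $\ba$ there are initial conditions from which $\ba$ is played forever with probability arbitrarily close to one.
\end{proposition}

\begin{proof}
Start in the state $(\ba,\ldots,\ba)$. In that row, give player $i$ the value $0$ for $a^i$ and $-B$ for her other actions. While $\ba$ is repeated, the value of $a^i$ is a convex combination of $0$ and her past rewards. Her rewards at $\ba$ are almost surely bounded below, by the Borel--Cantelli lemma. So this value stays above $-B$ forever, for every player, with probability tending to one as $B\to\infty$.
\end{proof}

\section{Applications}

\paragraph{The prisoner's dilemma.}
Take $n=2$, $m=1$ and payoffs $T>R>P>S$. Without the trend, shocks and asymmetries, this is the model of \citet{ms}. They predict that cooperation dominates when
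\begin{equation}
\label{eq:boundary}
\delta>\frac{2(T+P-R-S)}{(1-\epsilon)[2(R-P)+\epsilon(P+S-R-T)]}.
\end{equation}
Adding a market-wide demand level to all payoffs leaves \eqref{eq:boundary} unchanged at every date. The game is ordered, because $T>S$. With a Gaussian market-wide shock and $\sigma\le\mu$, Theorem~\ref{thm:cartel} gives
\[
\liminf_{\epsilon\to0}\ \liminf_{T_h\to\infty}\ \E\,O(T_h,\{(C,C)\})\ge1-O(\mu)
\]
on both sides of the boundary. This includes discount factors so low that permanent cooperation is not an equilibrium outcome of the repeated game.

\paragraph{Oligopoly.}
In the symmetric logit model of \citet{calvano}, with marginal cost $c$ and differentiation parameter $\lambda$, the profit of firm $i$ is $\varphi(p_i)=(p_i-c)e^{-p_i/\lambda}$ times a positive factor common to all firms. The game is therefore ordered whenever $\varphi$ takes distinct values on the price grid. Our theorems then apply with a market-wide shock, any number of firms and any memory. The exponentially decaying exploration rate of that study is covered by Theorem~\ref{thm:permanent}. Symmetric Bertrand and Cournot games on arbitrary finite grids are covered by (A).

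\section{Conclusion}

A changing market is the usual reason for letting a pricing algorithm keep learning. We have shown that a noisy decline is itself enough to make symmetric, rarely exploring Q-learners behave as one firm. The argument uses neither patience nor punishment. Criteria based on equilibria or their Q-value gaps cannot detect the effect, because the decline leaves both unchanged.

The proof needs nearly identical learners, shocks with unbounded support and a sustained trend. We do not know how much of the effect survives substantial asymmetries or bounded business cycles, or how large it is at practical exploration rates.

\section{Declaration of generative AI use}
This paper, including its proofs, was written by the AI system Claude.

\newpage
\appendix

\section{Bounds on the Q-values}
\label{app:bounds}

From now on, entries and their values refer to the detrended tables $X^i_t$. A \emph{configuration} consists of the state and all tables. A period is an \emph{experiment} if some player explores, which has probability at most $n\epsilon$. Otherwise it is \emph{greedy}.

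Constants $C,c>0$ may change from line to line. They may depend on the data fixed in Section~\ref{sec:theory}, but not on $\epsilon$, $T_h$ or the asymmetries. They depend on the initial tables only through Lemma~\ref{lem:size}. All other lemmas include the case $\epsilon=0$, in which \eqref{eq:asym} makes the learners identical. We take $\epsilon$ small enough that $\eta_i\ge\eta/2$ and $1-\delta_i\ge(1-\delta)/2$.

Let $y_t=1+\mu+\max_{i,\ba}|u_i(\ba)|+\sigma\|\xi_t\|$. These variables are i.i.d.\ with a finite exponential moment. Let $\Lambda_t\ge0$ be the largest negative part of any entry. Apart from the final $\mu$, the right-hand side of \eqref{eq:X} is a convex combination of two entries and a detrended reward. Hence
\begin{equation}
\label{eq:basic}
\|X_{t+1}\|\le\|X_t\|+y_t,\qquad\Lambda_{t+1}\le(\max\{\Lambda_t,y_t\}-\mu)^+.
\end{equation}

\begin{lemma}[Low Values]
\label{lem:low}
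If $\Gamma_t\ge0$ and $\Gamma_{t+1}\le(\max\{\Gamma_t,w_t\}-\mu)^+$ for $t<L$, then for every $x\ge0$
\[
\#\{t<L:\Gamma_t>x+\mu\}\le\frac1\mu\Big(\Gamma_0+\sum_{t<L}(w_t-x)^+\Big).
\]
\end{lemma}

\begin{proof}
Sum the inequality $(\Gamma_{t+1}-x)^+\le(\Gamma_t-x)^+-\mu\mathbf{1}_{\{\Gamma_t>x+\mu\}}+(w_t-x)^+$.
\end{proof}

\begin{lemma}[High Values]
\label{lem:high}
Fix a player and an interval $I$ of greedy periods, and let $e_t$ be the entry she plays in period $t$. Suppose that all entries she plays in $I$ are at most $H\ge3$ at the start of $I$. Then, for every $B\ge3$,
\[
\#\{t\in I:X_t(e_t)>B\}\le C\log^NH+CB^{-1/2}\sum_{t\in I}y_t.
\]
\end{lemma}

\begin{proof}
If $t,t+1\in I$, the maximum in \eqref{eq:X} equals $X_t(e_t)$ when $s_{t+1}=s_t$, and $X_t(e_{t+1})$ otherwise. So all updates in $I$, except possibly the last, involve only the set $E$ of entries played in $I$.

We show by induction on $k$ that the count is at most $C_k(\log^kH+B^{-1/2}\sum_Iy_t)$ when $|E|\le k$. For $k=0$ the interval is empty. For $k\ge1$, cut $I$ into rounds $j=0,1,\ldots$, ending a round as soon as every entry of $E$ has been played in it. The last round may be incomplete.

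Let $Y_j$ be the sum of the $y_t$ in round $j$, and let $M_j$ be the largest positive part of an entry of $E$ at its start. In the periods of round $j$ these entries are at most $M_j+Y_j$. If another round follows, then $M_{j+1}\le(1-\eta/2)M_j+Y_j$. Consequently
\[
M_j+Y_j\le H_j:=(1-\eta/2)^jH+G_j,\qquad\text{with }G_j\ge0\text{ and }\sum_jG_j\le C\sum_{t\in I}y_t.
\]
Only rounds with $H_j>B$ contribute. A round without its last period uses at most $k-1$ entries, so such a round contributes at most
\[
1+C_{k-1}\log^{k-1}H_j+C_{k-1}B^{-1/2}Y_j.
\]
Among these rounds, at most $C\log H$ have $G_j\le(1-\eta/2)^jH$, and they satisfy $H_j\le2H$. The others satisfy $B<H_j\le2G_j$, so that $1+\log^{k-1}H_j\le CH_j^{1/2}\le CB^{-1/2}G_j$. Summing over $j$ completes the induction.
\end{proof}

\begin{lemma}[Size of the Tables]
\label{lem:size}
Let $\epsilon>0$ be small and put $\Psi_t=\Lambda_t+\log^N(3+\|X_t\|)$. There is $C$ such that $\E(\Psi_t-C\log^N(1/\epsilon))^+\le C\epsilon$ for all $t$.
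\end{lemma}

\begin{proof}
By \eqref{eq:basic}, $\Lambda_t\le\max\{\Lambda_0,\max_{\tau<t}(y_\tau-\mu(t-\tau))\}$. A union bound gives $\Prob(\Lambda_t>x)\le Ce^{-cx}$, which handles the first term of $\Psi_t$.

For each entry $(s,b)$, list the $m$ profiles of $s$ followed by $(b,\ldots,b)$, and concatenate these lists. The resulting sequence has length $\ell=(m+1)N$ and makes every player update every entry. The exploration draws produce it in a given block of $\ell$ periods with probability $(\epsilon/K)^{n\ell}$, independently of the past. In that event $\|X_{t+\ell}\|\le(1-\eta/2)\|X_t\|+\sum_{\tau=t}^{t+\ell-1}y_\tau$. Together with \eqref{eq:basic}, this gives
\[
\E\|X_{t+\ell}\|\le(1-c\epsilon^{n\ell})\E\|X_t\|+C,
\]
so $\sup_t\E\|X_t\|\le C\epsilon^{-n\ell}$. Put $H=3+\|X_t\|$ and $h=\epsilon^{-2n\ell-2}$. Then $\E[\log^NH;H>h]\le Ch^{-1/2}\E H\le C\epsilon$, while $\log^Nh=C\log^N(1/\epsilon)$.
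\end{proof}

\section{Persistence of alignment}
\label{app:persist}

A state is \emph{diagonal} if it records only unanimous profiles. For $m=0$ the single state is diagonal. Every diagonal state can be reached from every state by $m$ unanimous profiles.

A configuration is \emph{aligned} if its state is diagonal and, in each diagonal row, all players rank the actions in the same strict order. Let $d$ be the maximum of $|X^i(e)-X^1(e)|$, and let $\beta$ be the maximum of $2+|X^i(e)|$, both over all players $i$ and all entries $e$ in diagonal rows.

A \emph{spell} starts from an aligned configuration. It continues up to and including the first period that is an experiment or leaves a configuration that is not aligned. Greedy periods of a spell are unanimous and involve only diagonal rows. In this appendix the spell starts at time $0$, and $L\le\infty$ is its length.

\begin{lemma}[Sweeps]
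\label{lem:sweep}
There are $\gamma\in(0,1/2)$ and $t_0$ with the following property. Suppose that $t_0\le t<L$, that $\beta_0\le t^\gamma$, and that $y_\tau\le t^\gamma$ for all $\tau<t$. Then every entry of every diagonal row is played in each window of $\lceil\sqrt t\,\rceil$ periods within $[0,t)$.
\end{lemma}

\begin{proof}
Let $M=K^m$ be the number of diagonal states, and put $\gamma=4^{-M}/14$. By \eqref{eq:basic} applied to the diagonal rows, their entries lie in $[-t^\gamma,t^2]$ up to time $t$.

Suppose that an entry of row $s$ is not played in a window of length $W\ge t^{7\gamma}$. For large $t$, player 1's value of this entry exceeds $\mu W/3$ in the second half of the window. The same then holds for the entry she plays at any visit to $s$ in that half. By Lemma~\ref{lem:high}, the number of these visits is at most
\[
C\log^Nt+CW^{1/2}t^\gamma\le CW^{9/14}.
\]
So some subwindow of length at least $cW^{5/14}\ge W^{1/4}+1$ contains no visit to $s$.

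Now suppose that an entry of row $s^1$ is not played in a window of length $\lceil\sqrt t\,\rceil$. List the diagonal states as $s^1,\ldots,s^M$, so that each $s^j$ with $j>1$ has an entry leading to an earlier state. In a window that avoids $s^1,\ldots,s^{j-1}$, that entry is not played, except possibly in the last period. We can therefore apply the previous paragraph $M$ times. The lengths stay above $t^{4^{-M}/2}=t^{7\gamma}$. We obtain a nonempty window that avoids every diagonal state, which is impossible.
\end{proof}

The \emph{reference update} is \eqref{eq:X} with $(\alpha_i,\delta_i,\zeta^i_t)$ replaced by $(\alpha,\delta,0)$. If the entries in rows $s_t$ and $s_{t+1}$ are at most $B$ in absolute value, it differs from the true update by an \emph{error} of at most
\begin{equation}
\label{eq:error}
C\epsilon^4(B+y_t).
\end{equation}

\begin{lemma}[Persistence]
\label{lem:persist}
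There is $c_1>0$ with the following property. Call an aligned configuration \emph{locked} if $d\beta^{1/\gamma}\le c_1$. The probability that a spell started from a locked configuration ends with a greedy period $t\le1/\epsilon$ is at most $\frac14+C\beta_0\epsilon$. If $\epsilon=0$, the spell is infinite with probability at least $\frac34$.
\end{lemma}

\begin{proof}
In a greedy period of the spell, all players update the same entry, and by \eqref{eq:sym} their reference updates use the same reward. These updates therefore differ from that of player 1 by at most $(1-\eta)d_t$.

Let $k_t$ be the largest number of disjoint windows in $[0,t)$ in each of which all diagonal entries are played. On the event $\{L>t\}$,
\[
d_t\le(1-\eta)^{k_t}d_0+C\epsilon^4\sum_{\tau<t}(\beta_\tau+y_\tau),
\qquad
\beta_t\le\beta_0+\sum_{\tau<t}y_\tau.
\]
For $t\ge\max\{t_0,\beta_0^{1/\gamma}\}$, Lemma~\ref{lem:sweep} gives
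\[
\E[(1-\eta)^{k_t};L>t]\le(1-\eta)^{\sqrt t/4}+t\,\Prob(y_0>t^\gamma),
\]
which is summable in $t$. Hence
\begin{equation}
\label{eq:sumd}
\sum_{t\le1/\epsilon}\E[d_t;L>t]\le Cd_0\beta_0^{1/\gamma}+C\beta_0\epsilon.
\end{equation}

Consider a greedy period $t$ of the spell. If $y_t\le1/\epsilon$, the errors are at most $\rho_t=C\epsilon^4(\beta_t+1/\epsilon)$. Alignment is then preserved unless player 1's reference update lands within $2d_t+\rho_t$ of another entry of her row. Given the past, this update is a constant plus $\eta\sigma\xi_t(a^1_t)$, which has a bounded density. So the conditional probability of losing alignment is at most
\[
C(d_t+\rho_t)+\Prob(y_0>1/\epsilon).
\]
Summing over $t\le1/\epsilon$ and using \eqref{eq:sumd} gives $Cd_0\beta_0^{1/\gamma}+C\beta_0\epsilon$. Choose $c_1$ so that the first term is at most $1/4$. If $\epsilon=0$, there are no errors and the sums extend over all $t$.
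\end{proof}

\section{Reaching alignment}
\label{app:reach}

\begin{lemma}[Alignment]
\label{lem:reach}
For every $B$ there are $L(B),\bar\beta(B)<\infty$ and $p(B)>0$ such that the following holds for all sufficiently small $\epsilon\ge0$. Start from any configuration whose entries are all at least $-B$. Call a state \emph{wild} if some player initially has an entry above $B$ in its row. Then, with probability at least $p(B)$, there is a time $t\le L(B)$ at which either the state is wild, or the configuration is locked with $\beta_t\le\bar\beta(B)$.
\end{lemma}

\begin{proof}
We require all periods to be greedy. In each period we confine the shock to an interval in case (M), or to a cube in case (A), chosen as a function of the past. The number of periods, the positions of these sets and the reciprocals of their side lengths will be bounded in terms of $B$. As the density is continuous and positive, the whole prescription is followed with probability at least some $p(B)>0$.

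We stop as soon as the state is wild, so only rows that are not wild matter. Their entries will remain bounded in terms of $B$. By \eqref{eq:error}, the total error can therefore be made as small as we wish by taking $\epsilon$ small.

For a row $s$ and a rank $r\le K$, the players' $r$-th ranked entries in row $s$ form a \emph{bundle}. A greedy period plays the top bundle of the current row. For a bundle $P$, let $X^i(P)$ be player $i$'s value and $u_i(P)$ her payoff when $P$ is played. Put $D_i(P)=X^1(P)-X^i(P)$. Let $\nu_i$ be the number of bundles, over all rows, in which players $1$ and $i$ have the same action. We alternate the following two operations.

\medskip\noindent\emph{Rotation.}
Let $B'$ bound the absolute values of the current entries in rows that are not wild, and put $D=1+\max\{2B',2\max|u_i|+\sigma\}$. In each period, choose the shock so that player 1's entry lands between $10D$ and $11D$ below the lowest other entry of her row. In case (A), also keep the coordinates of the shock within $1$ of each other.

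Suppose that $P$ is played, and let $F$ be the top bundle of the next row before the update. Up to the errors,
\begin{equation}
\label{eq:diff}
D_i(P)\ \leftarrow\ (1-\alpha)D_i(P)+\alpha\delta D_i(F)+\eta\big(u_1(P)-u_i(P)\big)+\eta\sigma\big(\xi_t(a^1_t)-\xi_t(a^i_t)\big).
\end{equation}
By induction, $|D_i|\le D$ throughout. So every player's entry moves to the bottom of her row. The bundles stay intact, the numbers $\nu_i$ do not change, and each row plays its bundles in cyclic order. The absolute values of the entries grow at most linearly in time.

The state and the rankings evolve deterministically in a finite set. After a bounded time they follow a periodic orbit of bounded length. Let $\cC$ be the set of states on this orbit. Every bundle in the rows of $\cC$ is played in each lap and leads to a state in $\cC$. After one lap, player 1's entries within each of these rows are at least $10D$ apart. If player $i$ has the same action as player 1 in all these bundles, the last two terms of \eqref{eq:diff} vanish. Then $D_i$ decays geometrically on $\cC$.

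Suppose that this is true of every player. Then $\cC$ is closed under all unanimous profiles, so it is the set of diagonal states, and the configuration is aligned. Since $d$ decays geometrically and $\beta$ grows at most linearly, the configuration is locked after a number of periods bounded in terms of $B'$. In this case we are done.

\medskip\noindent\emph{Exchange.}
Otherwise, let $j$ be the first player whose action differs from that of player 1 in some bundle of $\cC$. Call such bundles \emph{mismatched}. Suppose that players $1$ and $j$ have actions $(a,b)$ in a mismatched bundle $P$. Its \emph{partner} $P'$ is the bundle of the same row in which player 1 has action $b$. There the two players have actions $(b,b')$ with $b'\ne b$. The partner map thus permutes the mismatched bundles of the row.

We claim that, in a suitable period in which some mismatched $P$ is played, the shock can be prescribed so that:
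\begin{enumerate}
\item[(i)] the new entry of each player $i\le j$ is adjacent, in her ranking, to her entry in $P'$;
\item[(ii)] it lies on one side of that entry for all players $i<j$, and on the other side for player $j$.
\end{enumerate}
The pairs $(a,b)$ and $(b,b')$ are then replaced by $(a,b')$ and $(b,b)$. So $\nu_j$ increases, while $\nu_2,\ldots,\nu_{j-1}$ are unchanged.

To prove the claim, first rotate until the differences $D_i$ with $i<j$ are negligible on $\cC$. These players then land on the same side as player 1, provided that she lands at a distance from $X^1(P')$ that is bounded below. Every player's entries in the row are at least $8D$ apart, so (i) holds if each new entry is within $3D$ of the corresponding entry in $P'$.

In case (A), take any mismatched $P$. Use $\xi_t(a)$ to place player 1's entry between $1$ and $2$ above $X^1(P')$. Use $\xi_t(b)$ to place player $j$'s entry between $1$ and $2$ below $X^j(P')$. This proves the claim.

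In case (M), the last term of \eqref{eq:diff} vanishes. One lap then acts on $D_j$ as an affine contraction. So $D_j$ converges geometrically to a periodic solution that depends only on the orbit. We show that, in this solution,
\begin{equation}
\label{eq:split}
\text{some update of a mismatched bundle $P$ gives }D_j(P)\ne D_j(P').
\end{equation}
Suppose not. Let $M(P)$ be the maximum of $D_j(P)$ over a lap, and let $M$ be the maximum of $M(P)$ over all bundles of $\cC$. Applying \eqref{eq:diff} to the update that produces $M(P)$ gives
\begin{equation}
\label{eq:max}
M(P)\le\delta M+(1-\delta)\big(u_1(P)-u_j(P)\big).
\end{equation}
For mismatched $P$, every value of $D_j(P)$ is by assumption a value of $D_j(P')$, so $M(P)\le M(P')$. Hence $M(\cdot)$ is constant on each cycle of the partner map.

Along such a cycle the action pairs are $(a_1,a_2),(a_2,a_3),\ldots,(a_l,a_1)$. Because the game is ordered, the cycle contains a bundle with $u_1<u_j$ and a bundle with $u_1>u_j$. By \eqref{eq:max}, $M(P)<\delta M$ for every mismatched bundle. For the other bundles, $M(P)\le\delta M$ by \eqref{eq:sym}. Thus $M\le\delta M$, so $M\le0$, and $D_j$ is always negative on mismatched bundles. The same argument for $-D_j$ shows that it is always positive there. This contradiction proves \eqref{eq:split}.

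There are finitely many possible orbits. So the difference in \eqref{eq:split} has absolute value at least some $2\kappa\in(0,1]$ that does not depend on the configuration. After a rotation whose length is bounded in terms of $B'$, the actual difference $z$ at the corresponding update satisfies $\kappa\le|z|\le2D$. Up to the errors, $z$ does not depend on the shock, and after the update
\[
\big[X^1(P)-X^1(P')\big]-\big[X^j(P)-X^j(P')\big]=z.
\]
Choose the shock so that the first bracket is within $\kappa/4$ of $z/2$. The second is then within $\kappa/4$ of $-z/2$. This gives (i) and (ii).

\medskip
Each exchange increases $(\nu_2,\ldots,\nu_n)\in\{0,\ldots,N\}^{n-1}$ in the lexicographic order. So there are fewer than $(N+1)^{n-1}$ exchanges. The duration of each rotation and exchange, and the size of the entries it produces, are bounded in terms of the bound $B'$ at its start. All the required bounds follow by induction.
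\end{proof}

\section{Proof of Theorem~\ref{thm:merger}}
\label{app:merger}

\paragraph{Levels.}
Choose $B_0\ge3+\mu$ with $\E(y_0-B_0+\mu)^+\le\mu/4$. For $k=0,\ldots,nN$, put $L_k=L(B_k)+1$ and $p_k=p(B_k)$. Then choose $B_{k+1}>B_k$ so large that
\begin{equation}
\label{eq:levels}
\frac{L_k}{p_k}\,nC_*B_{k+1}^{-1/2}\,\E y_0\le\frac1{4(nN+1)},
\end{equation}
where $C_*$ is the constant of Lemma~\ref{lem:high}. These levels do not depend on $\epsilon$.

A configuration is \emph{low} if $\Lambda>B_0$. If it is not low, its \emph{type} is the least $k\le nN$ such that no entry lies in $(B_k,B_{k+1}]$. Such a $k$ exists because there are only $nN$ entries. Period $t$ is \emph{$k$-high} if some player has an entry above $B_{k+1}$ in row $s_t$.

\paragraph{Dividing time.}
We divide time into consecutive pieces. If the current configuration is low, the next piece is a single \emph{low period}. If it has type $k$, the next piece is a \emph{$k$-attempt}. The attempt ends as soon as the configuration is locked with $\beta\le\bar\beta(B_k)$, and the following piece is then a spell. Failing that, it ends after $L_k$ periods. Periods outside these spells are \emph{search periods}. Whether $t$ is a search period is known at its start.

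Before $T_h$, let $\Sigma$ be the number of search periods, $J_e$ the number of experiments, $J_s$ the number of spells started, and $A_k$ the number of $k$-attempts started. At most $\Sigma+J_e$ periods fail to be unanimous, and $\E J_e\le n\epsilon T_h$.

Let $\epsilon$ be small. By Lemma~\ref{lem:persist}, each spell lasts at least $\lfloor1/(4n\epsilon)\rfloor$ periods with conditional probability at least $1/3$. At most $1+C\epsilon T_h$ spells of that length start before $T_h$. Hence
\begin{equation}
\label{eq:J}
\E(J_s+J_e)\le C(1+\epsilon T_h).
\end{equation}

\paragraph{Counting search periods.}
Consider the maximal intervals of greedy search periods before $T_h$. There are at most $1+J_s+J_e$ of them. Let $\Psi$ be the sum of $\Psi_t$ over their starting times, with $\Psi_t$ as in Lemma~\ref{lem:size}. Apply Lemmas~\ref{lem:low} and~\ref{lem:high} to each interval. Since $y_t$ is independent of whether $t$ is a search period, we obtain
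\begin{align}
\E\,\#\{\text{low periods}\}&\le\E J_e+C\,\E\Psi+\tfrac14\E\Sigma,\label{eq:lowcount}\\
\E\,\#\{k\text{-high search periods}\}&\le\E J_e+C\,\E\Psi+nC_*B_{k+1}^{-1/2}\,\E y_0\,\E\Sigma,\label{eq:highcount}
\end{align}
where only periods before $T_h$ are counted.

At the start of a $k$-attempt, every entry above $B_k$ is above $B_{k+1}$. It remains so until its row is visited. By Lemma~\ref{lem:reach}, the attempt therefore leads to a spell or contains a $k$-high period with conditional probability at least $p_k$. Allowing for one attempt that reaches the horizon,
\begin{equation}
\label{eq:attempts}
p_k\E A_k\le1+\E J_s+\E\,\#\{k\text{-high search periods}\}.
\end{equation}
Now $\Sigma\le\#\{\text{low periods}\}+\sum_kL_kA_k$. Combining \eqref{eq:levels} with \eqref{eq:lowcount}--\eqref{eq:attempts} gives
\[
\E\Sigma\le C(1+\E J_s+\E J_e+\E\Psi)+\tfrac12\E\Sigma.
\]
Since $\Sigma\le T_h$, the last term can be absorbed:
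\begin{equation}
\label{eq:search}
\E\Sigma\le C(1+\E J_s+\E J_e+\E\Psi).
\end{equation}
Finally, let $\psi=C\log^N(1/\epsilon)$ be the threshold in Lemma~\ref{lem:size}. Then
\[
\Psi\le(1+J_s+J_e)\psi+\sum_{t<T_h}(\Psi_t-\psi)^+.
\]
That lemma, \eqref{eq:J} and \eqref{eq:search} yield
\begin{equation}
\label{eq:final}
\E(\Sigma+J_s+J_e)\le C(1+\epsilon T_h)\log^N(1/\epsilon).
\end{equation}
Dividing by $T_h$ proves the theorem. \qed

\section{Proofs of Theorems~\ref{thm:cartel} and~\ref{thm:permanent}}

Let $b^*$ maximise $\bar u$, and put $R^*=\bar u(b^*)$. If $\bar u$ is constant, then $\cU^*=\cU$ and the next lemma is not needed. Otherwise let $\Delta$ be the smallest positive value of $R^*-\bar u(b)$, and put $g=(1-\delta)\Delta/2$.

When estimating the time spent in $\cU^*$, we may assume $\mu\le g/4$ and $\sigma\le1$, since otherwise a large $C_0$ gives $\omega\ge1$. We also take $\epsilon^4\le g/8$ and write $w_t=\sigma\|\xi_t\|+\epsilon^4$.

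\begin{lemma}[The Merged Learner]
\label{lem:mono}
Suppose that periods $0,\ldots,L-1$ of a spell are greedy. The number of these periods with $\ba_t\notin\cU^*$ is at most
\[
C\beta_0+C_1\sum_{t<L}\Big(\mu+w_t+\frac{(w_t-g/4)^+}{\mu}\Big),
\]
where $C_1$ depends only on $\Delta$, $K$, $m$, $\alpha$ and $\delta$.
\end{lemma}

\begin{proof}
Consider player 1's diagonal rows. Put
\[
q(b)=(1-\delta_1)\bar u(b)+\delta_1R^*\le R^*,\qquad Z_t(s,b)=(X^1_t(s,b)-q(b))^+.
\]
Let $e_t$ be the played entry, and let $f_t$ be the top entry of row $s_{t+1}$ at time $t$. By \eqref{eq:X},
\[
Z_{t+1}(e_t)\le(1-\alpha_1)Z_t(e_t)+\alpha_1\delta_1Z_t(f_t)+w_t+\mu.
\]
Every other value of $Z$ rises by between $0$ and $\mu$.

Call an entry a \emph{loop} if playing it unanimously leaves the state unchanged. Let $V_1$ and $V_2$ be the sums of $Z_t(e_t)$ over the periods $t<L$ in which $e_t$ is, respectively is not, a loop. Put
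\[
V=V_1+V_2,\qquad I=\|Z_0\|_1+K^{m+1}\mu L+\sum_{t<L}w_t.
\]
For a loop, $f_t=e_t$. Summing the recursion over time and over the loop entries gives $\eta_1V_1\le I$.

If $e_t$ is not a loop, then $Z_t(f_t)\le Z_{t+1}(e_{t+1})$ for $t<L-1$, and $Z_t(f_t)\le\|Z_L\|_1$ for $t=L-1$. Summing over time and over all entries gives
\[
\|Z_L\|_1\le I-\alpha_1V_2+\alpha_1\delta_1(V+\|Z_L\|_1).
\]
So $\alpha_1V_2\le I+\alpha_1\delta_1V$, and therefore
\begin{equation}
\label{eq:V}
\eta_1V\le I+\alpha_1V_1\le(1+\alpha_1/\eta_1)I.
\end{equation}

Next let $\Gamma_t=\max_s(R^*-X^1_t(s,b^*))^+$, with the maximum over diagonal states. Since $X^1_t(f_t)\ge R^*-\Gamma_t$, equation \eqref{eq:X} gives $\Gamma_{t+1}\le(\max\{\Gamma_t,w_t\}-\mu)^+$. By Lemma~\ref{lem:low} with $x=g/4$, the number of periods with $\Gamma_t>g/2$ is at most
\[
\frac1\mu\Big(\Gamma_0+\sum_{t<L}(w_t-g/4)^+\Big).
\]
In every other period, $X^1_t(e_t)\ge X^1_t(s_t,b^*)\ge R^*-g/2$. An action $b$ that does not maximise $\bar u$ has $q(b)\le R^*-g$. If such an action is played in one of these periods, then $Z_t(e_t)\ge g/2$. This happens at most $2V/g$ times, and \eqref{eq:V} completes the proof.
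\end{proof}

The exponential moment gives $\E(w_t-g/4)^+\le\E(\sigma\|\xi_t\|-g/8)^+\le C_2e^{-c_0/\sigma}$, with $C_2$ and $c_0$ depending only on $g$ and the law of $\xi_t$. We can therefore fix $C_0$ so that
\begin{equation}
\label{eq:mean}
C_1\,\E\Big(\mu+w_t+\frac{(w_t-g/4)^+}{\mu}\Big)\le\omega+C_1\epsilon^4.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:cartel}]
Use the division of time from Appendix~\ref{app:merger}. Apply Lemma~\ref{lem:mono} to each spell, omitting its final period and all periods from $T_h$ onwards. Every spell starts with $\beta\le\max_k\bar\beta(B_k)$. By \eqref{eq:mean}, the expected number of periods before $T_h$ with $\ba_t\notin\cU^*$ is at most
\[
\E\Sigma+C\,\E J_s+(\omega+C_1\epsilon^4)T_h.
\]
Now apply \eqref{eq:final}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:permanent}]
First suppose that nobody explores, and start from any configuration. Repeat the derivation of \eqref{eq:search}, counting only search periods before both $T_h$ and the first spell. They form a single interval, so their expected number is at most $C(1+\Psi_0)$ for every $T_h$. Hence a spell starts almost surely.

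By Lemma~\ref{lem:persist}, this spell is infinite with conditional probability at least $3/4$. If it ends, the same argument applies again. So almost surely some spell is infinite, and all its periods are unanimous. Lemma~\ref{lem:mono}, \eqref{eq:mean} and the strong law of large numbers give $\liminf O(T_h,\cU^*)\ge1-\omega$.

For a summable schedule, fix a time $t$. From $t$ onwards, the process coincides with the process without exploration started from the same configuration, except on an event of probability at most $n\sum_{\tau\ge t}\epsilon_\tau$. Letting $t\to\infty$ completes the proof.
\end{proof}

\end{document}
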